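# Exact Asymptotic Approximation Ratios for Online Bin Packing with Finitely Many Item Sizes, and an Optimal Algorithm for Two Sizes

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Fujiwara, Wanikawa, and Yamamoto expressed the asymptotic approximation ratio of an online bin packing algorithm in a closed form under two conditions: the finite set of item sizes is complement-closed, and the number of used bins is, regardless of the arrival order, a maximum of linear functions. We extend the closed form to every finite set of sizes, and to every algorithm whose worst-case number of bins is asymptotically convex or a maximum of minima of linear functions. This covers First Fit and Best Fit. For two sizes known in advance, we also determine which monotone bounds of the latter form can be met online. It follows that, for every pair of sizes, the best ratio $R$ over all online algorithms is the value of an explicit linear program, and that a greedy algorithm uses fewer than $R\cdot OPT+2$ bins. The optimal ratio was previously known only for some pairs.

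***key words:*** *bin packing problem, online algorithm, competitive analysis, linear optimization*

## 1. Introduction

In the bin packing problem, a sequence $I$ of items with sizes in $(0,1]$ must be assigned to as few bins of capacity one as possible. An *online* algorithm assigns each item irrevocably before it sees the next one. We write $ALG(I)$ for the number of nonempty bins produced by algorithm $ALG$, and $OPT(I)$ for the minimum possible number. The *asymptotic approximation ratio* of $ALG$, and the best such ratio of an online algorithm, are

$$R_{ALG}=\lim_{N\to\infty}\sup\left\{\frac{ALG(I)}{OPT(I)}\;\middle|\;OPT(I)\ge N\right\},\qquad R=\inf_{ALG}R_{ALG}.$$

For unrestricted sizes, $R$ lies between $1.54278$ [2] and $1.57829$ [3]; a recent preprint reports a slightly smaller upper bound [4]. In this paper the sizes come from a finite set that the algorithm knows, and $R$ refers to that set. Algorithms are deterministic unless stated otherwise.

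In this setting, Fujiwara, Wanikawa, and Yamamoto [1, Theorem 1] obtained the exact value of $R_{ALG}$ under restrictions on both the sizes and the algorithm. They asked for both restrictions to be relaxed, and their stated aim was a tool for constructing optimal algorithms. We relax both, and we construct an optimal algorithm for every pair of sizes.

### 1.1 Our Contribution

- **A given algorithm, any finite set of sizes (Theorem 1).** The ratio of an online algorithm is the supremum of its asymptotic worst-case cost over the convex hull of the packings of one bin. This gives a closed form when that cost is convex, or is a maximum of minima of linear functions. The cost may depend on the arrival order. The theorem of [1] is a special case.
- **A converse for two sizes (Theorem 2).** A monotone maximum of minima of linear functions can be guaranteed asymptotically by some online algorithm if and only if a finite linear system is feasible. In that case one greedy algorithm guarantees it with additive error less than two.
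- **The optimal ratio for two sizes (Theorem 3).** For every pair of sizes, $R$ is the value of an explicit linear program and is attained by that greedy algorithm. It is always rational, and for rational sizes it is computable in polynomial time.

Theorem 1 has a short proof. Most of the work is in Theorems 2 and 3, which compare against all online algorithms.

### 1.2 Related Work

Gutin, Jensen, and Yeo [5] determined $R$ for two sizes when the larger one exceeds $1/2$. Epstein and Levin [6] proved $R\le (k+1)^2/(k^2+k+1)$ when both sizes are at most $1/k$, and showed that this is tight for certain pairs. For pairs whose larger size is at most $1/2$, Fujiwara, Endo, and Yamamoto [7] derived lower bounds from linear programs, and Fujiwara, Kawaguchi, Takizawa, and Yamamoto [8] gave optimal algorithms in some cases. To our knowledge, the problem for general pairs has remained open.

We use several existing ideas. Weights are the classical tool for analyzing a given algorithm [9], [10]. Lower bounds from batches of items go back to Yao [11] and van Vliet [12], and our way of weighting the batches follows Balogh, Békési, and Galambos [13]. Ebenlendr, Jawor, and Sgall [14] obtained optimal algorithms for preemptive scheduling on related machines by running a greedy rule under a budget of $r$ times the current optimum, with $r$ given by a linear program. Our algorithm follows that pattern. What we add is the division of a bin into slots and a finite certificate that covers any number of batches.

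## 2. Item Sizes and Classes of Online Algorithms

Inequalities and floors of vectors are taken entrywise. A function $h$ on $\mathbb R^d_{\ge0}$ is *monotone* if $x\le x'$ implies $h(x)\le h(x')$. It is *homogeneous* if $h(\lambda x)=\lambda h(x)$ for all $\lambda\ge0$. Parenthesized superscripts index sequences of vectors.

### 2.1 Item Sizes

Let $s=(s_1,\dots,s_d)\in(0,1]^d$ list the sizes. A *packing* is a vector $p\in\mathbb Z^d_{\ge0}$ with $s\cdot p\le1$. Let $P$ be the convex hull of all packings. It contains the unit vectors and is closed downward in $\mathbb R^d_{\ge0}$. For $x,w\in\mathbb R^d_{\ge0}$, put

$$\|x\|=\min\{t\ge0\mid x\in tP\},\qquad \|w\|_*=\max_{p\in P}w\cdot p .$$

Both functions are monotone, homogeneous, and convex. If an $s_j$-item has weight $w_j$, then $\|w\|_*$ is the largest weight that fits in one bin.

**Definition 1.** *A finite set $V\subseteq P$ is* dominating *if every point of $P$ is at most some point of $\mathrm{conv}(V)$.*

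The vertices of $P$ always form a dominating set. In [1], the sizes are called *complement-closed* if every packing can be extended to a *full* packing, that is, one with $s\cdot p=1$. In that case the vertices of the convex hull of the full packings form a dominating set.

### 2.2 Classes of Online Algorithms

The *count vector* $n\in\mathbb Z^d_{\ge0}$ of an input lists its number of items of each size, and $|n|=\sum_j n_j$. The optimum depends only on $n$, so we write $OPT(n)$. Let $W(n)$ be the maximum of $ALG(I)$ over all inputs with count vector $n$. Appending items cannot reduce the cost of an online algorithm, so $W$ is monotone. The *profile* of $ALG$ is

$$f_{ALG}(x)=\limsup_{t\to\infty}\frac{W(\lfloor tx\rfloor)}{t}\qquad(x\in\mathbb R^d_{\ge0}).$$

It is finite, monotone, and homogeneous.

**Definition 2.** *An online algorithm is in* class max-min-linear *if $W(n)=g(n)+o(|n|)$ for a function*

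$$g(x)=\max_{1\le i\le M}\ \min_{1\le l\le L}\ a^{(i,l)}\cdot x,\qquad a^{(i,l)}\in\mathbb R^d. \tag{1}$$

Since $g$ is homogeneous and Lipschitz, such an algorithm has $f_{ALG}=g$. Class max-linear of [1] is the subclass in which $L=1$, the error is bounded, and all arrival orders have the same cost.

## 3. The Ratio of a Given Algorithm

**Theorem 1.** *Let $s$ be any finite sequence of sizes, $V$ a dominating set, and $ALG$ any online algorithm.*

*(i) $R_{ALG}=\sup_{x\in P}f_{ALG}(x)$.*

*(ii) If $f_{ALG}$ is convex, then $R_{ALG}=\max_{v\in V}f_{ALG}(v)$.*

*(iii) If $ALG$ is in class max-min-linear, then*

$$R_{ALG}=\max_{1\le i\le M}\ \min_{\lambda}\ \max_{v\in V}\ \sum_{l=1}^L\lambda_l\,a^{(i,l)}\cdot v,$$

*where $\lambda$ ranges over the nonnegative vectors with $\sum_l\lambda_l=1$.*

For $L=1$ and complement-closed sizes, part (iii) gives the formula of [1, Theorem 1].

### 3.1 Application to First Fit and Best Fit

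First Fit (FF) puts an item in the earliest used bin where it fits, and Best Fit (BF) puts it in a fullest such bin. Both open a new bin only when necessary. Their costs depend on the arrival order, so [1] does not apply to them.

Call a nonzero packing $p$ *stable* if a further copy of its smallest item does not fit. Let $S$ be the set of stable packings, and put

$$D=\{w\in\mathbb R^d_{\ge0}\mid w\cdot p\ge1\text{ for all }p\in S\}.$$

**Corollary 1.** *For every finite sequence of sizes, $R_{FF}=R_{BF}=\min_{w\in D}\|w\|_*$.*

For example, let $s=(\frac12,\frac13)$. Then $S=\{(2,0),(1,1),(0,3)\}$ and $\|w\|_*=\max\{2w_1,3w_2\}$. The minimum is $\frac65$, attained at $w=(\frac35,\frac25)$. By Lemma 2 below, the profile equals $1$ at both nonzero vertices of $P$. Hence convexity cannot be omitted from Theorem 1(ii).

### 3.2 Proofs

The first lemma is the standard rounding of the configuration linear program [15].

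**Lemma 1.** *For all $n\in\mathbb Z^d_{\ge0}$, we have $\|n\|\le OPT(n)\le\|n\|+d$.*

*Proof.* The value $\|n\|$ is the minimum of $\sum_p y_p$ subject to $\sum_p y_p\,p=n$ and $y\ge0$, where $p$ ranges over the packings. An optimal assignment of the items gives a feasible solution. Conversely, a basic optimal solution has at most $d$ positive entries. Round them up and discard the surplus items. □

**Lemma 2.** *For FF and BF, $W(n)=\min_{w\in D}w\cdot n+O(1)$, where the constant depends only on $s$.*

*Proof.* By duality, the minimum equals

$$\phi(n)=\max\Big\{\sum_{p\in S}y_p\;\Big|\;\sum_{p\in S}y_p\,p\le n,\ y\ge0\Big\}.$$

Take an optimal $y$ and form $\lfloor y_p\rfloor$ groups of items with content $p$. Present the groups in nondecreasing order of their smallest item, followed by the remaining items. By stability, no item of a group fits with an earlier group. Both algorithms therefore use one bin per group, and $W(n)\ge\phi(n)-|S|$.

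For the other direction, fix a nonzero unstable packing $p$ with smallest size $\sigma$. A bin whose final content is $p$ has room for a $\sigma$-item at all times. FF cannot produce two such bins, because it would not put a $\sigma$-item in the later one.

For BF, record the load of each such bin just before it receives its first $\sigma$-item. If bin $X$ receives that item before bin $Y$ does, then the rule of BF forces the record of $Y$ to exceed that of $X$ by at least $\sigma$. So there are at most $1/\sigma$ such bins.

Thus all but $O(1)$ used bins end with stable contents, and at most $\phi(n)$ bins can do so. □

*Proof of Theorem 1.* Write $f=f_{ALG}$. Let $x\in P$ be nonzero. By Lemma 1, $OPT(\lfloor tx\rfloor)$ is at most $t+d$ and tends to infinity with $t$. Taking the worst arrival order gives $R_{ALG}\ge f(x)$.

Conversely, choose inputs with count vectors $n^{(k)}$ and optima $t_k\to\infty$ whose ratios tend to $R_{ALG}$. The points $n^{(k)}/t_k$ lie in $P$, so we may assume that they converge to some $x\in P$. Let $\mathbf 1$ be the all-ones vector and let $\varepsilon>0$. For large $k$ we have $n^{(k)}\le\lfloor t_k(x+\varepsilon\mathbf 1)\rfloor$. Since $\|x+\varepsilon\mathbf 1\|\le1+d\varepsilon$, monotonicity of $W$ and homogeneity of $f$ give

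$$R_{ALG}\le f(x+\varepsilon\mathbf 1)\le(1+d\varepsilon)\sup_P f .$$

Letting $\varepsilon\to0$ proves (i).

As $f$ is monotone, its supremum over $P$ equals its supremum over $\mathrm{conv}(V)$. This gives (ii). In case (iii) it gives

$$R_{ALG}=\max_i\ \max_{x\in\mathrm{conv}(V)}\ \min_\lambda\ \sum_l\lambda_l\,a^{(i,l)}\cdot x .$$

The minimax theorem exchanges the last two operations, after which the inner maximum is attained in $V$. □

*Proof of Corollary 1.* By Lemma 2, both algorithms are in class max-min-linear with $M=1$, the vectors $a^{(1,l)}$ being the vertices of $D$. Apply Theorem 1(iii) to the vertex set of $P$. The ratio is the minimum of $\|w\|_*$ over the convex hull of the vertices of $D$. Every point of $D$ is at least some point of that hull, so this is also the minimum over $D$. □

## 4. Designing an Optimal Algorithm for Two Sizes

Theorem 1 turns the cost function of an algorithm into its ratio. To find an optimal algorithm, we must also know which cost bounds can be met. We answer this for $d=2$, which we assume throughout this section.

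A *budget* is a monotone function of the form (1). A *fan* is a sequence $z^{(0)},\dots,z^{(q)}$ of nonzero vectors in $\mathbb R^2_{\ge0}$, in strictly counterclockwise order, that starts on the first axis and ends on the second. Its *cones* are spanned by consecutive vectors. Every budget is linear on each cone of some fan.

**Definition 3.** *Real numbers $\gamma_0,\dots,\gamma_q$ are* admissible *for the fan $z$ if, for $1\le i\le q$,*

$$z_1^{(i)}\gamma_{i-1}\le z_1^{(i-1)}\gamma_i\qquad\text{and}\qquad z_2^{(i-1)}\gamma_i\le z_2^{(i)}\gamma_{i-1}. \tag{2}$$

Two fans are determined by the sizes. Let $v^{(0)},\dots,v^{(m)}$ be the nonzero vertices of $P$, and let $u^{(0)},\dots,u^{(m')}$ be the nonzero vertices of the polygon $\{w\ge0\mid\|w\|_*\le1\}$, both in counterclockwise order. The vectors $u^{(k)}$ are rational, and $m'\le m+1$. The function $\|\cdot\|$ is linear on the cones of $v$, the function $\|\cdot\|_*$ is linear on the cones of $u$, and $\|x\|=\max_k u^{(k)}\cdot x$.

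**Theorem 2.** *Let $d=2$, and let $g$ be a budget that is linear on the cones of a fan $z$. The following are equivalent.*

*(a) Some online algorithm has $f_{ALG}\le g$.*

*(b) For all finite sequences $0=x^{(0)}\le x^{(1)}\le\dots\le x^{(T)}$ and $w^{(1)}\ge\dots\ge w^{(T)}\ge0$ in $\mathbb R^2$,*

$$\sum_{t=1}^T w^{(t)}\cdot\big(x^{(t)}-x^{(t-1)}\big)\le\sum_{t=1}^T\|w^{(t)}\|_*\big(g(x^{(t)})-g(x^{(t-1)})\big). \tag{3}$$

*(c) There are numbers $\alpha_{ik},\beta_{ik}$ with*

$$\alpha_{ik}+\beta_{ik}=g(z^{(i)})-u^{(k)}\cdot z^{(i)}\quad\text{for all }i,k,$$

*such that $(\alpha_{ik})_i$ is admissible for $z$ for each $k$, and $(\beta_{ik})_k$ is admissible for $u$ for each $i$.*

*(d) Algorithm SLOT of Sect. 4.1, run with budget $g$, packs every input and uses fewer than $g(n)+2$ bins, where $n$ is the count vector.*

The budget $g=r\|\cdot\|$ leads to the following linear program.

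$$\begin{aligned}
(\mathcal L)\quad\text{minimize}\quad & r\\
\text{subject to}\quad & \alpha_{ik}+\beta_{ik}+u^{(k)}\cdot v^{(i)}=r && (0\le i\le m,\ 0\le k\le m'),\\
& (\alpha_{ik})_i\text{ is admissible for }v && (0\le k\le m'),\\
& (\beta_{ik})_k\text{ is admissible for }u && (0\le i\le m).
\end{aligned}$$

**Theorem 3.** *For every pair of sizes $(s_1,s_2)\in(0,1]^2$, the optimal asymptotic approximation ratio $R$ equals the optimal value of $(\mathcal L)$. Algorithm SLOT with budget $R\|\cdot\|$ satisfies*

$$SLOT(I)<R\cdot OPT(I)+2\qquad\text{for all }I.$$

*The number $R$ is rational. If the sizes are rational, it can be computed in time polynomial in their encoding length.*

### 4.1 Algorithm SLOT

We divide each bin into $m$ *slots*, one for each edge $v^{(e-1)}v^{(e)}$ of $P$. For $1\le e\le m$, put

$$c_{e1}=v_1^{(e-1)}-v_1^{(e)},\qquad c_{e2}=v_2^{(e)}-v_2^{(e-1)} .$$

These are nonnegative integers, not both zero. A slot of *kind* $e$ holds either up to $c_{e1}$ items of size $s_1$ or up to $c_{e2}$ items of size $s_2$, but never both sizes. Since $P$ is convex,

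$$c_{e1}/c_{e2}\in[0,\infty]\text{ is strictly increasing in }e. \tag{4}$$

Let $\mu_e(w)=\max\{c_{e1}w_1,c_{e2}w_2\}$ be the largest weight that such a slot can hold.

**Lemma 3.** *For all $w\ge0$, we have $\sum_{e=1}^m\mu_e(w)=\|w\|_*$. In particular, a bin never overflows, however its slots are filled.*

*Proof.* We have

$$w\cdot v^{(i)}=\sum_{e\le i}c_{e2}w_2+\sum_{e>i}c_{e1}w_1\le\sum_e\mu_e(w).$$

By (4), the kinds with $c_{e1}w_1>c_{e2}w_2$ form a possibly empty final segment. So equality holds for some $i$, which proves the identity. The total size in a bin is at most $\sum_e\mu_e(s)=\|s\|_*\le1$. □

The algorithm first assigns each item fractionally to the kinds of slots and then rounds the assignment. It keeps the current count vector $n$, real numbers $y_{ej}$, and integers $N_{ej}$, all initially zero. The *free amount* of kind $e$ is always defined as

$$\rho_e=g(n)-\sum_{j:\,c_{ej}>0}\frac{y_{ej}}{c_{ej}} .$$

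**Algorithm SLOT with budget $g$.** When an $s_j$-item arrives, do the following.

1. Increase $n_j$ by one.
2. Scan the kinds $e$ with $c_{ej}>0$, in decreasing order if $j=1$ and in increasing order if $j=2$. For each, raise $y_{ej}$ until $\rho_e=0$ or $\sum_{e'}y_{e'j}=n_j$.
3. Choose a kind $e$ with $N_{ej}<y_{ej}$, and increase $N_{ej}$ by one.
4. If some slot of kind $e$ contains $s_j$-items and is not full, put the item there. Otherwise put it in the empty slot of kind $e$ with the smallest bin index.

Step 2 *succeeds* if it reaches $\sum_e y_{ej}=n_j$. Since $g$ is monotone, the free amounts never become negative.

### 4.2 Number of Bins Used by Algorithm SLOT

**Lemma 4.** *If Step 2 always succeeds, then SLOT packs every item and uses fewer than $g(n)+2$ bins.*

*Proof.* Before Step 3 we have $\sum_e N_{ej}=n_j-1<\sum_e y_{ej}$. So a suitable kind exists, and it has $c_{ej}>0$. The step preserves $N_{ej}\le\lceil y_{ej}\rceil$. As $c_{ej}$ is an integer, the number of nonempty slots of kind $e$ is

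$$\sum_{j:\,c_{ej}>0}\left\lceil\frac{N_{ej}}{c_{ej}}\right\rceil\le\sum_{j:\,c_{ej}>0}\left\lceil\frac{y_{ej}}{c_{ej}}\right\rceil<g(n)-\rho_e+2\le g(n)+2 .$$

For each kind, the nonempty slots occupy an initial segment of the bins, so the same bound holds for the used bins. The assignment is feasible by Lemma 3. □

It remains to guarantee that Step 2 succeeds. Define

$$F(x,w)=g(x)\|w\|_*-w\cdot x .$$

A *splitting* is a pair of real functions $A,B$ on $\mathbb R^2_{\ge0}\times\mathbb R^2_{\ge0}$, each homogeneous in each argument, such that

$$A+B=F,\qquad A(x,w)\text{ is monotone in }x,\qquad B(x,w)\text{ is monotone in }w .$$

In particular, $B(x,w)\ge B(x,0)=0$. We will show that the algorithm always keeps at least $B(n,w)$ of free room, measured with weights $w$.

**Lemma 5.** *If a splitting exists, then Step 2 always succeeds.*

*Proof.* We show by induction that, after each item,

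$$H(w):=\sum_e\rho_e\,\mu_e(w)\ge B(n,w)\qquad\text{for all }w\ge0. \tag{5}$$

Initially both sides vanish. Suppose that an $s_1$-item changes $n$ to $n'$. The case of an $s_2$-item is obtained by exchanging the coordinates and reversing the order of the kinds. Let $H^+$ and $H'$ denote the function $H$ after Steps 1 and 2, respectively.

Step 1 raises every $\rho_e$ by $g(n')-g(n)$. By Lemma 3 and the induction hypothesis,

$$\begin{aligned}
H^+(w)&\ge B(n,w)+\big(g(n')-g(n)\big)\|w\|_*\\
&=B(n,w)+F(n',w)-F(n,w)+w_1\\
&=B(n',w)+A(n',w)-A(n,w)+w_1\\
&\ge B(n',w)+w_1 .
\end{aligned}\tag{6}$$

For $w=(1,0)$ this gives $\sum_e\rho_e c_{e1}\ge1$. Hence Step 2 succeeds.

Let $k$ be the smallest kind for which $y_{k1}$ increases in this step. Then $c_{k1}>0$, and after the step $\rho_e=0$ for all $e>k$. Fix $w\ge0$.

*Case 1: $c_{k1}w_1\ge c_{k2}w_2$.* By (4), $\mu_e(w)=c_{e1}w_1$ for every $e\ge k$. Raising $y_{e1}$ by $\delta$ lowers $\rho_e$ by $\delta/c_{e1}$, and so lowers $H(w)$ by $\delta w_1$. The increases sum to one. Therefore $H'(w)=H^+(w)-w_1\ge B(n',w)$ by (6).

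*Case 2: $c_{k1}w_1<c_{k2}w_2$.* Put $w'=(c_{k2}w_2/c_{k1},\,w_2)$. Then $w'\ge w$, and Case 1 applies to $w'$. By (4), $\mu_e(w)=\mu_e(w')=c_{e2}w_2$ for every $e\le k$. Only these kinds contribute to $H'$, so

$$H'(w)=H'(w')\ge B(n',w')\ge B(n',w).$$

Thus (5) is restored. □

### 4.3 Optimizing the Budget by Linear Optimization

We first relate admissibility to monotonicity.

**Lemma 6.** *Let $z$ be a fan.*

*(i) If $h$ is monotone and homogeneous, then the numbers $h(z^{(i)})$ are admissible for $z$.*

*(ii) If $(\gamma_i)$ is admissible for $z$, then the function that is linear on each cone and takes the value $\gamma_i$ at $z^{(i)}$ is monotone. In particular, every $\gamma_i$ is nonnegative.*

*Proof.* Put $\Delta=z_1^{(i-1)}z_2^{(i)}-z_2^{(i-1)}z_1^{(i)}$, which is positive. Consequently

$$z_1^{(i)}z^{(i-1)}\le z_1^{(i-1)}z^{(i)}\qquad\text{and}\qquad z_2^{(i-1)}z^{(i)}\le z_2^{(i)}z^{(i-1)} .$$

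Applying $h$ proves (i). The function in (ii) is continuous, and its gradient on the $i$-th cone is

$$\frac1\Delta\Big(z_2^{(i)}\gamma_{i-1}-z_2^{(i-1)}\gamma_i,\ \ z_1^{(i-1)}\gamma_i-z_1^{(i)}\gamma_{i-1}\Big).$$

This is nonnegative by (2). □

*Proof of Theorem 2.* **(a) implies (b).** For a positive integer $N$, put $n^{(t)}=\lfloor Nx^{(t)}\rfloor$. Present $T$ batches of items, where batch $t$ has count vector $n^{(t)}-n^{(t-1)}$. Let $M_t$ be the number of used bins after batch $t$, with $M_0=0$. Give an $s_j$-item of batch $t$ the weight $w_j^{(t)}$.

The weights do not increase with $t$, so a bin first used in batch $t$ ends with weight at most $\|w^{(t)}\|_*$. Setting $w^{(T+1)}=0$, we obtain

$$\sum_t w^{(t)}\cdot\big(n^{(t)}-n^{(t-1)}\big)\le\sum_t\|w^{(t)}\|_*(M_t-M_{t-1})=\sum_t\big(\|w^{(t)}\|_*-\|w^{(t+1)}\|_*\big)M_t .$$

The coefficients in the last sum are nonnegative, and $\limsup_{N}M_t/N\le f_{ALG}(x^{(t)})\le g(x^{(t)})$. Divide by $N$, let $N\to\infty$, and undo the summation by parts. This gives (3).

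**(b) implies (c).** Define

$$B(x,w)=\sup\ \sum_{t=1}^T\Big(F(x^{(t-1)},w^{(t)})-F(x^{(t)},w^{(t)})\Big),$$

where the supremum is over all $T\ge0$ and all sequences with

$$x=x^{(0)}\le\dots\le x^{(T)},\qquad w\ge w^{(1)}\ge\dots\ge w^{(T)}\ge0 .$$

The empty sequence shows that $B\ge0$. Prepend to any such sequence a step from $0$ to $x$ with weight $w$. Then (3) shows that $B(x,w)\le F(x,w)$. Hence $B$ is finite, and it vanishes when $x=0$ or $w=0$. Scaling the sequences shows that $B$ is homogeneous in each argument. It is monotone in $w$, because increasing $w$ only allows more sequences.

For $x\le x'$, prepending a step from $x$ to $x'$ with weight $w$ gives

$$B(x,w)\ge F(x,w)-F(x',w)+B(x',w).$$

This says that $A=F-B$ is monotone in $x$. So $(A,B)$ is a splitting. Since $\|u^{(k)}\|_*=1$, Lemma 6(i) shows that $\alpha_{ik}=A(z^{(i)},u^{(k)})$ and $\beta_{ik}=B(z^{(i)},u^{(k)})$ satisfy (c).

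**(c) implies (d).** Write $x=\sum_i\xi_i(x)z^{(i)}$, where the coefficients are nonnegative and are supported on the two generators of a cone containing $x$. In the same way write $w=\sum_k\eta_k(w)u^{(k)}$. Define

$$A(x,w)=\sum_{i,k}\xi_i(x)\eta_k(w)\,\alpha_{ik},\qquad B(x,w)=\sum_{i,k}\xi_i(x)\eta_k(w)\,\beta_{ik}.$$

On the product of a cone of $z$ and a cone of $u$, both $A+B$ and $F$ are bilinear, and they agree on pairs of generators. Hence $A+B=F$.

For fixed $w$, Lemma 6(ii) shows that $A(\cdot,w)$ is a nonnegative combination of monotone functions. The same holds for $B(x,\cdot)$ with $x$ fixed. So $(A,B)$ is a splitting, and Lemmas 5 and 4 give (d).

**(d) implies (a).** We have $W(\lfloor tx\rfloor)<t\,g(x)+2$, so $f_{SLOT}\le g$. □

*Proof of Theorem 3.* For $r\ge0$, the function $r\|\cdot\|$ is a budget. It is linear on the cones of $v$ and equals $r$ at each $v^{(i)}$. For this budget and fan, condition (c) is the constraint system of $(\mathcal L)$.

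By Theorem 1(i), every online algorithm has $f_{ALG}\le R_{ALG}\|\cdot\|$. By Theorem 2, $r=R_{ALG}$ is therefore feasible in $(\mathcal L)$. By Lemma 6(ii), every feasible $r$ is nonnegative. So $(\mathcal L)$ has an optimal value $r^*$, and $0\le r^*\le R$.

Conversely, Theorem 2 and Lemma 1 show that SLOT with budget $r^*\|\cdot\|$ uses fewer than $r^*\|n\|+2\le r^*\,OPT(n)+2$ bins. Hence $R=r^*$.

All coefficients of $(\mathcal L)$ are rational, so $R$ is rational. The program has $O(m^2)$ variables and constraints. The convex hull of the integer points of a rational polygon has polynomially many edges and can be computed in polynomial time [16]. For rational sizes, we can therefore construct and solve $(\mathcal L)$ in polynomial time. □

*Remark.* Randomization does not improve $R$ for two sizes. The inputs used to prove Theorem 1(i) and the implication from (a) to (b) do not depend on the decisions made during a run. Both proofs remain valid with expected numbers of bins.

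### 4.4 Two Examples

**Example 1: $s=(\frac5{14},\frac3{14})$.** Table 1 lists the fans and a solution of $(\mathcal L)$ with $r=\frac65$. For these fans, (2) asks for nonnegative entries such that

- each column satisfies $\alpha_0\le\alpha_1\le2\alpha_2$, $\ \alpha_2\le3\alpha_1$, and $3\alpha_3\le4\alpha_2$;
- each row satisfies $4\beta_0\le5\beta_1\le8\beta_2$, $\ 4\beta_2\le5\beta_1$, and $\beta_3\le\beta_2$.

**Table 1** The pairs $(100\alpha_{ik},100\beta_{ik})$.

| $v^{(i)}\ \backslash\ u^{(k)}$ | $(\frac12,0)$ | $(\frac25,\frac15)$ | $(\frac14,\frac14)$ | $(0,\frac14)$ |
|---|---|---|---|---|
| $(2,0)$ | $(20,0)$ | $(8,32)$ | $(30,40)$ | $(90,30)$ |
| $(2,1)$ | $(20,0)$ | $(8,12)$ | $(30,15)$ | $(90,5)$ |
| $(1,3)$ | $(60,10)$ | $(12,8)$ | $(15,5)$ | $(45,0)$ |
| $(0,4)$ | $(80,40)$ | $(8,32)$ | $(0,20)$ | $(20,0)$ |

For the lower bound, take $x^{(1)}=(0,1)$, $x^{(2)}=(2,1)$, $w^{(1)}=(1,1)$, and $w^{(2)}=(1,0)$. With $g=r\|\cdot\|$, inequality (3) reads $3\le\frac52r$. Hence $R=\frac65$. In comparison, algorithm HARMONIC [17] has profile $x_1/2+x_2/4$, and so has ratio $\frac54$ by Theorem 1.

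**Example 2: $s=(\frac3{13},\frac2{13})$.** The nonzero vertices of $P$ are $(4,0)$, $(3,2)$, $(1,5)$, and $(0,6)$. HARMONIC has profile $h(x)=x_1/4+x_2/6$, and so has ratio $\frac{13}{12}$.

For the lower bound, take $x^{(1)}=(3,2)$ and $w^{(1)}=(1,1)$. For $0\le k<K$, continue with

$$\begin{aligned}
x^{(2k+2)}&=(\tfrac{15}2)^k(3,15), & w^{(2k+2)}&=2^{-k}(1,1),\\
x^{(2k+3)}&=(\tfrac{15}2)^{k+1}(3,2), & w^{(2k+3)}&=2^{-k}(1,\tfrac12).
\end{aligned}$$

We have $\|(1,1)\|_*=6$ and $\|(1,\frac12)\|_*=4$. With $G=\sum_{k<K}(\frac{15}4)^k$, inequality (3) reads

$$5+\tfrac{65}2G\le r\,(6+30G).$$

Letting $K\to\infty$ gives $R=\frac{13}{12}$. For this pair, no online algorithm has a better ratio than keeping the two sizes apart.

No single finite sequence in (3) yields this bound. To see this, we may assume that all batches and weights are nonzero. Since $w\le\|w\|_*(\frac14,\frac16)$, the left side of (3) is at most

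$$\sum_t\big(\|w^{(t)}\|_*-\|w^{(t+1)}\|_*\big)\,h(x^{(t)}),$$

and $h\le\frac{13}{12}\|\cdot\|$. Suppose that (3) is an equality for $r=\frac{13}{12}$, and let $t$ be the first index with a positive coefficient in this sum. Then $h(x^{(t)})=\frac{13}{12}\|x^{(t)}\|$, so both sizes occur in the first $t$ batches. Equality for those batches forces $w^{(1)}\ge\|w^{(1)}\|_*(\frac14,\frac16)$. This is impossible, because $\|(\frac14,\frac16)\|_*=\frac{13}{12}$.

## 5. Concluding Remarks

We have extended the closed form of [1] to all finite sets of sizes and to algorithms whose cost may depend on the arrival order. For two sizes, we have determined the achievable budgets, the optimal ratio, and an optimal algorithm.

We have not determined $R$ for three or more sizes, and our results do not change the known bounds for unrestricted sizes. Condition (b) of Theorem 2 is necessary for every $d$, with the same proof. Our proof of sufficiency uses two features of the plane: the edges of $P$ divide a bin into slots, and the slots are linearly ordered by (4). It would be interesting to know whether $R$ is rational for every set of three sizes.
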